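\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,enumerate,algorithm,bm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\A{\bm{A}}\def\B{\bm{B}}\def\C{\bm{C}}\def\F{\bm{F}}\def\Hb{\bm{H}}
\def\I{\bm{I}}\def\M{\bm{M}}\def\N{\bm{N}}\def\Pb{\bm{P}}\def\Q{\bm{Q}}
\def\U{\bm{U}}\def\X{\bm{X}}\def\Y{\bm{Y}}\def\Pib{\bm{\Pi}}
\def\ab{\bm{a}}\def\cb{\bm{c}}\def\e{\bm{e}}\def\f{\bm{f}}\def\g{\bm{g}}
\def\ub{\bm{u}}\def\x{\bm{x}}\def\y{\bm{y}}\def\z{\bm{z}}\def\0{\bm{0}}
\def\IC{\mathcal{I}}\def\UC{\mathcal{U}}\def\Real{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{A Short Proof of the Error Bound for
Successive Projection Based Low-Rank Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

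\maketitle

\begin{abstract}
 The successive projection algorithm (SPA) greedily picks $k$ columns of a matrix.
 Mizutani and Tanaka (2017) showed that, for a noisy separable matrix with little noise,
 subspace iteration started from these columns yields a nearly optimal rank-$k$ approximation.
 Their proof imports the robustness theorem of Gillis and Vavasis for SPA
 and combines it with a block matrix analysis of an orthogonal projection.

 We give a short proof that needs neither.
 Its main step is an entrywise bound on the Gram matrix of the projected basis vectors,
 from which the robustness of SPA follows by expanding one square.
 The subspace iteration is then handled by one chain of vector inequalities.
 The noise condition is unchanged, and the constant $1/142^2$ in the bound improves to $1/269^2$.
 We also correct the statement in two boundary cases where it is false as printed.
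\end{abstract}

\section{Introduction} \label{Sec: intro}

Given a nonnegative matrix $\M \in \Real^{d \times m}$ and a positive integer $k$,
nonnegative matrix factorization asks for two nonnegative factors of inner dimension $k$
whose product is close to $\M$.
The task becomes tractable when $\M$ is {\it separable} \cite{Aro12}, meaning that
\begin{equation} \label{Eq: separable}
 \M = \F [\I, \Hb] \Pib,
\end{equation}
where $\F$ has $k$ columns, $\Hb$ is nonnegative and $\Pib$ is a permutation matrix.
The columns of the {\it basis} $\F$ then occur in $\M$ and only have to be located.
In applications one observes a {\it noisy separable matrix} $\A = \M + \N$.
Gillis and Vavasis \cite{Gil14} proved that, for small $\N$,
the successive projection algorithm (SPA) of \cite{Ara01}
finds $k$ columns of $\A$ close to those of $\F$.

A preconditioner \cite{Gil15} makes SPA more robust,
at the price of a truncated singular value decomposition (SVD) of $\A$.
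Mizutani and Tanaka \cite{Miz17} replaced this SVD by
Algorithm \ref{Alg: approx}, which is cheaper.
Their main theorem, Theorem 3 of \cite{Miz17}, justifies the replacement:
under a noise condition, the output has rank $k$ and its error is very close to the optimal one.

\begin{algorithm}[h]
 \caption{SPA based rank-$k$ approximation \cite{Miz17}} \label{Alg: approx}
 \smallskip
 Input: $\A \in \Real^{d \times m}$, an integer $q \ge 0$ and a rank $1 \le k \le \min\{d,m\}$ \\
 Output: $\B \in \Real^{d \times m}$
 \begin{enumerate}[1:]
  \item Let $\A(\IC)$ consist of the $k$ columns of $\A$ picked by SPA.
  \item Set $\Y = (\A\A^\top)^q \A(\IC)$.
  \item Return $\B = \Q\Q^\top\A$, where the columns of $\Q$ are an orthonormal basis of $\range(\Y)$.
 \end{enumerate}
\end{algorithm}

\subsection{Our Proof and Contributions}

Our purpose is to prove that theorem briefly and from first principles.
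As in \cite{Miz17}, there are two things to show:
SPA returns a submatrix whose smallest singular value is large,
and any such submatrix is a good start for the iteration.

The main contribution concerns the first of these, which is where the difficulty lies.
In \cite{Miz17} it is deduced from the theorem of Gillis and Vavasis.
The analyses of SPA in \cite{Gil14, Jin24, Bar25} locate the selected column
by studying truncated pieces of a simplex.
We avoid this geometry.
After projection, all inner products between basis vectors
lie a fixed distance below the largest squared norm,
except for the squared norms of the vectors not yet found.
Hence a convex combination of nearly maximal norm has nearly all of its weight on one new vector
(Proposition \ref{Prop: SPA}).

For the second part, we test $\A^\top$ on a vector orthogonal to $\range(\Y)$
(Proposition \ref{Prop: iteration}).
This replaces Lemmas 3--5, Propositions 2 and 3 and Corollary 1 of \cite{Miz17}.
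The whole proof quotes nothing beyond the SVD and its best approximation property.

Section \ref{Sec: prelim} fixes the notation, and Section \ref{Sec: SPA} recalls SPA and its earlier analyses.
The theorem is stated in Section \ref{Sec: bound} and proved in Section \ref{Sec: analysis}.
Section \ref{Sec: summary} concludes.

\section{Preliminaries} \label{Sec: prelim}

\subsection{Notation and Definitions}

The symbol $\|\cdot\|$ means the Euclidean norm of a vector or the spectral norm of a matrix.
The $i$th columns of $\A$ and $\F$ are $\ab_i$ and $\f_i$,
and $\A(\IC)$ collects the columns of $\A$ with indices in $\IC$.
For $\X \in \Real^{d \times k}$ with $d \ge k$, we write
$\sigma_{\min}(\X) = \min_{\|\y\|=1} \|\X\y\|$ and $\kappa(\X) = \|\X\| / \sigma_{\min}(\X)$.
If each column of $\X'$ is within $\eta$ of the corresponding column of $\X$,
then $\|\X' - \X\| \le \sqrt{k}\,\eta$, and the triangle inequality gives
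\begin{equation} \label{Eq: perturbation}
 \sigma_{\min}(\X') \ge \sigma_{\min}(\X) - \sqrt{k}\,\eta.
\end{equation}

\subsection{SVD and Low-Rank Approximations}

Let $\sigma_1 \ge \sigma_2 \ge \cdots$ be the singular values of $\A \in \Real^{d \times m}$,
with $\sigma_i = 0$ for $i > \min\{d,m\}$.
Let $\ub_1, \ldots, \ub_d$ be orthonormal left singular vectors,
so that $\A\A^\top\ub_i = \sigma_i^2\ub_i$.
Put $\U_k = [\ub_1, \ldots, \ub_k]$, $\UC = \range(\U_k)$ and $\A_k = \U_k\U_k^\top\A$.
The Eckart-Young-Mirsky theorem \cite{Gol13} states that
\begin{equation} \label{Eq: EYM}
 \sigma_{k+1} = \|\A - \A_k\| \le \|\A - \X\| \quad \mbox{whenever} \ \rank(\X) \le k.
\end{equation}

\section{SPA} \label{Sec: SPA}

We work with the model of \cite{Gil14, Miz17}, in which $\F$ may have negative entries.

\begin{assump} \label{Assump}
 The matrix $\M$ has the form (\ref{Eq: separable}), where
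 $\F \in \Real^{d \times k}$ has rank $k$,
 and each column of the nonnegative matrix $\Hb$ sums to at most one.
\end{assump}

Set $\f_0 = \0$.
The assumption says that $\f_1, \ldots, \f_k$ are linearly independent columns of $\M$,
and that every column of $\M$ is a convex combination of $\f_0, \f_1, \ldots, \f_k$.

\begin{algorithm}[h]
 \caption{SPA \cite{Ara01, Gil14}} \label{Alg: SPA}
 \smallskip
 Input: $\A \in \Real^{d \times m}$ and $k$ \\
 Output: The set $\IC$ of indices of the columns $\cb_1, \ldots, \cb_k$ \\[1ex]
 For $j = 0, \ldots, k-1$:
 \begin{enumerate}[1:]
  \item Let $\Pb$ be the orthogonal projection onto $\{\cb_1, \ldots, \cb_j\}^\perp$.
  \item Let $\cb_{j+1}$ be a column $\ab_i$ that maximizes $\|\Pb\ab_i\|$, with ties broken arbitrarily.
 \end{enumerate}
\end{algorithm}

SPA is usually written with successive rank-one projections of a residual matrix.
These are Gram-Schmidt steps, so that residual is the matrix $\Pb\A$ of Algorithm \ref{Alg: SPA}.
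The following studies of its behavior under noise are the closest to ours.

\begin{itemize}
 \item ({\it Strong Convexity} \cite{Gil14})
       Gillis and Vavasis allow a general strongly convex selection function.
       They maximize it over a truncated simplex by going through five types of vertices.
       Together with a perturbation lemma, this gives a theorem on a single step,
       which is then applied inductively.
       For SPA, their Theorem 3 recovers the columns of $\F$ to within $(1 + 80\kappa(\F)^2)\epsilon$,
       where $\epsilon$ is a sufficiently small bound on the column norms of $\N$.

 \item ({\it Simplicial Neighborhoods} \cite{Jin24, Bar25})
       Jin et al.\ trap the selected point in a small simplex around a vertex.
       Barbarino and Gillis develop this approach through two lemmas on polytopes
       and a quadratic equation along each edge.
       They obtain a sharper bound for the first step,
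       and they show that the quadratic dependence on the conditioning
       is unavoidable for $k \ge 3$.
\end{itemize}

\section{Error Bound for the Approximation} \label{Sec: bound}

From here on, $\tau = \sigma_k$ if $q \ge 1$, and $\tau = \sigma_1$ if $q = 0$.

\begin{theo} \label{Theo: main}
 Consider $\A = \M + \N$, where Assumption \ref{Assump} holds with $k \ge 2$ and
 \begin{equation} \label{Eq: noise}
  \|\N\| < \min \biggl\{ \frac{1}{2\sqrt{k-1}}, \frac{1}{4} \biggr\}
  \frac{\sigma_{\min}(\F)}{1 + 80\kappa(\F)^2}.
 \end{equation}
 The matrix $\B$ returned by Algorithm \ref{Alg: approx} has the following properties.
 \begin{enumerate}[{\normalfont (a)}]
  \item If $\sigma_{k+1} = 0$, then $\B = \A$. Otherwise,
	\begin{equation*}
	 \|\A - \B\| < \sigma_{k+1}
	  \sqrt{1 + \frac{1}{269^2} \Bigl( \frac{\sigma_{k+1}}{\tau} \Bigr)^{4q-2}}.
	\end{equation*}
  \item $\rank(\B) = k$.
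 \end{enumerate}
\end{theo}

Under the same hypotheses, Theorem 3 of \cite{Miz17} asserts (b) and
\begin{equation} \label{Eq: original}
 \|\A - \B\| < \sigma_{k+1}
  \sqrt{1 + \frac{1}{20164} \Bigl( \frac{\sigma_{k+1}}{\sigma_k} \Bigr)^{4q-2}}.
\end{equation}
Since $20164 = 142^2$, Theorem \ref{Theo: main} implies (\ref{Eq: original})
whenever $q \ge 1$ and $\sigma_{k+1} > 0$.
The two remaining cases are not excluded in \cite{Miz17}, but they have to be.

\begin{remark} \label{Remark: boundary}
 If $\sigma_{k+1} = 0$ and $q \ge 1$, then (\ref{Eq: original}) reads $0 < 0$.
 For $q = 0$, take the unit vectors $\e_1, \e_2, \e_3$ of $\Real^3$, and let
 $k = 2$, $\F = [\e_1, \e_2]$, $\epsilon = 1/400$ and
 \begin{equation*}
  \A = [\, \e_1 + \epsilon\e_3, \ \e_2, \ \underbrace{\e_1, \ldots, \e_1}_{n \ge 1} \,].
 \end{equation*}
 The noise is the single entry $\epsilon < 1/324$, so (\ref{Eq: noise}) holds.
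 We have $0 < \sigma_3 \le \epsilon$.
 Also $\sigma_2 \le 1$, because deleting the first row leaves a matrix of norm one.
 The right side of (\ref{Eq: original}) is thus
 $\sqrt{\sigma_3^2 + \sigma_2^2/142^2} < 0.01$.
 SPA picks the first two columns, and so $\|\A - \B\| = \epsilon\sqrt{n/(1+\epsilon^2)}$.
 This exceeds $0.012$ for $n = 25$ and is unbounded in $n$.
 Hence no change of the constant repairs (\ref{Eq: original}) for $q = 0$.
\end{remark}

\section{Analysis of the SPA Based Rank-$k$ Approximation} \label{Sec: analysis}

\subsection{Columns Selected by Algorithm \ref{Alg: SPA}}

\begin{prop} \label{Prop: SPA}
 Consider $\A = \M + \N$, where Assumption \ref{Assump} holds,
 each column of $\N$ has norm at most $\epsilon$, and
 \begin{equation*}
  \eta := 17\kappa(\F)^2\epsilon \le \frac{\sigma_{\min}(\F)}{6\sqrt{k}}.
 \end{equation*}
 Then the columns of $\F$ can be numbered so that $\|\cb_i - \f_i\| \le \eta$ for $i = 1, \ldots, k$.
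 Consequently, $\sigma_{\min}(\A(\IC)) \ge \frac{5}{6}\sigma_{\min}(\F)$.
\end{prop}

\begin{proof}
 Rescale so that $\sigma_{\min}(\F) = 1$, and write $\kappa = \kappa(\F)$.
 Then $\|\f_i\| \le \kappa$ and $\epsilon \le \eta \le \sqrt{k}\,\eta \le \frac16$.
 We use induction. Let $0 \le j < k$, and suppose that $\|\cb_i - \f_i\| \le \eta$ for $1 \le i \le j$.
 With $\Pb$ as in Algorithm \ref{Alg: SPA}, put $\g_i = \Pb\f_i$ for $0 \le i \le k$,
 and let $r = \max_i \|\g_i\| \le \kappa$.

 For $i \le j$ we have $\|\g_i\| \le \eta$, since $\g_0 = \0$ and $\Pb$ annihilates $\cb_1, \ldots, \cb_j$.
 For the other indices, note that $\F' = [\cb_1, \ldots, \cb_j, \f_{j+1}, \ldots, \f_k]$
 has $\sigma_{\min}(\F') \ge \frac56$ by (\ref{Eq: perturbation}).
 Each $\g_i$ is $\f_i$ plus a combination of $\cb_1, \ldots, \cb_j$,
 so any sum $\sum_{i>j} x_i\g_i$ equals $\F'\x$ for suitable $x_1, \ldots, x_j$.
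 Hence
 \begin{equation*}
  \|\g_i\| \ge \tfrac56 \quad \mbox{and} \quad \|\g_i - \g_\ell\| \ge \tfrac56\sqrt{2}
  \qquad \mbox{for all} \ i > j \ \mbox{and all other} \ \ell > j.
 \end{equation*}
 In particular, $r \ge \frac56$. The key estimate is
 \begin{equation} \label{Eq: Gram}
  \g_i^\top\g_\ell \le r^2 - \tfrac12 \qquad \mbox{unless} \ i = \ell > j.
 \end{equation}
 Indeed, if $i \le j$ or $\ell \le j$, then $r^2 - \g_i^\top\g_\ell \ge r(r - \eta) \ge \frac59$.
 If $i, \ell > j$ are distinct, then
 $r^2 - \g_i^\top\g_\ell \ge \frac12\|\g_i - \g_\ell\|^2 \ge \frac{25}{36}$.

 The next column $\cb_{j+1}$ is within $\epsilon$ of a convex combination $\sum_{i=0}^k w_i\f_i$.
 Each of $\f_1, \ldots, \f_k$ is within $\epsilon$ of a column of $\A$,
 so the greedy rule gives $\|\Pb\cb_{j+1}\| \ge r - \epsilon$,
 and therefore $\|\sum_i w_i\g_i\| \ge r - 2\epsilon > 0$.
 Let $w_p$ be the largest of $w_{j+1}, \ldots, w_k$.
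 Expanding the square, and using (\ref{Eq: Gram}) and $\|\g_i\| \le r$, we get
 \begin{equation*}
  r^2 - 4r\epsilon
  \le \sum_{i,\ell} w_i w_\ell \, \g_i^\top\g_\ell
  \le r^2 - \frac12 + \frac12\sum_{i>j} w_i^2
  \le r^2 - \frac{1 - w_p}{2}.
 \end{equation*}
 Thus $1 - w_p \le 8\kappa\epsilon$, and
 \begin{equation*}
  \|\cb_{j+1} - \f_p\|
  \le \epsilon + \sum_{i \ne p} w_i\|\f_i - \f_p\|
  \le \epsilon + 2\kappa(1 - w_p) \le \eta.
 \end{equation*}
 As $p > j$, exchanging the labels $p$ and $j+1$ completes the induction.
 The last assertion follows from (\ref{Eq: perturbation}).
\end{proof}

\subsection{Properties of the Output of Algorithm \ref{Alg: approx}}

The next statement holds for any matrix $\A$ and any set $\IC$ of $k$ column indices.

\begin{prop} \label{Prop: iteration}
 If $\rho := \sigma_{\min}(\A(\IC)) - \sigma_{k+1}$ is positive, then $\rank(\B) = k$ and
 \begin{equation*}
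  \|\A - \B\|^2 \le \sigma_{k+1}^2 + \biggl( \frac{\sigma_{k+1}^{2q+1}}{\rho\,\tau^{2q-1}} \biggr)^2.
 \end{equation*}
\end{prop}

\begin{proof}
 The matrix $\C = \A(\IC)$ has rank $k$, so $\sigma_k > 0$.
 Since $\A\A^\top$ maps $\range(\A)$ bijectively onto itself,
 $\range(\Y)$ is a $k$-dimensional subspace of $\range(\A)$.
 Projecting $\range(\A)$ onto this subspace gives all of it, so $\rank(\B) = k$.

 The matrix $\C - \U_k\U_k^\top\C$ consists of columns of $\A - \A_k$ and has norm at most $\sigma_{k+1}$.
 The triangle inequality therefore gives $\sigma_{\min}(\U_k^\top\C) \ge \rho$.
 As $\U_k^\top\C$ is square, its transpose obeys the same bound,
 that is, $\|\C^\top\z\| \ge \rho\|\z\|$ for all $\z \in \UC$.

 Now $\|\A - \B\| = \|\A^\top(\I - \Q\Q^\top)\| = \|\A^\top\x\|$
 for some $\x$ with $\|\x\| \le 1$ and $\Y^\top\x = \0$.
 Write $\x = \x_1 + \x_2$ with $\x_1 \in \UC$ and $\x_2 \in \UC^\perp$,
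 and put $\z_i = (\A\A^\top)^q\x_i$.
 Then $\z_1 \in \UC$ and $\C^\top(\z_1 + \z_2) = \Y^\top\x = \0$, so
 \begin{equation} \label{Eq: chain}
  \rho\,\tau^{2q-1}\|\A^\top\x_1\|
  \le \rho\|\z_1\|
  \le \|\C^\top\z_1\|
  = \|\C^\top\z_2\|
  \le \|\A^\top\z_2\|
  \le \sigma_{k+1}^{2q+1}.
 \end{equation}
 The two outer inequalities are read off in the basis $\ub_1, \ldots, \ub_d$,
 from $\tau^{2q-1}\sigma_i \le \sigma_i^{2q}$ for $i \le k$ and $\sigma_i \le \sigma_{k+1}$ for $i > k$.
 Finally, $\A^\top\x_1$ and $\A^\top\x_2$ are orthogonal, so
 $\|\A^\top\x\|^2 \le \sigma_{k+1}^2 + \|\A^\top\x_1\|^2$,
 and (\ref{Eq: chain}) bounds the last term.
\end{proof}

\begin{proof}[{\bf (Proof of Theorem \ref{Theo: main})}]
 Take $\epsilon = \|\N\|$.
 For $k \ge 2$ we have $160\sqrt{k-1} \ge 102\sqrt{k}$, and $102 = 17 \cdot 6$.
 So (\ref{Eq: noise}) implies the hypothesis of Proposition \ref{Prop: SPA}.
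 By (\ref{Eq: EYM}), (\ref{Eq: noise}) and $\kappa(\F) \ge 1$, we also have
 $\sigma_{k+1} \le \|\N\| < \sigma_{\min}(\F)/324$. Hence
 \begin{equation*}
  \sigma_{\min}(\A(\IC)) \ge \tfrac56\sigma_{\min}(\F) > 270\,\sigma_{k+1},
 \end{equation*}
 that is, $\rho > 269\,\sigma_{k+1} \ge 0$.
 Proposition \ref{Prop: iteration} now gives (a) and (b).
\end{proof}

\subsection{Relationship with Earlier Proofs}

The framework of Proposition \ref{Prop: SPA} is due to Gillis and Vavasis \cite{Gil14}.
This includes the induction in which found vectors project to short ones
while the others stay well conditioned,
and the passage from a large weight $w_p$ to a small distance.
What we add is (\ref{Eq: Gram}) and its use in the expanded square.
These take the place of their single-step theorem and the lemmas behind it,
or of the polytope arguments in \cite{Jin24, Bar25}.
Proposition \ref{Prop: SPA} contains the robustness theorem in the form used in \cite{Miz17}
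(Theorem 1 there), with $17\kappa(\F)^2$ in place of $1 + 80\kappa(\F)^2$.
Unlike \cite{Gil14}, it treats only the Euclidean selection rule.

The division into two parts, the quantity $\rho$ and the bound
$\sigma_{\min}(\U_k^\top\C) \ge \rho$ come from \cite{Miz17}.
For $q \ge 1$, the statement of Proposition \ref{Prop: iteration} is their Corollary 1.
It belongs to a well-known family of deterministic bounds;
see Theorem 9.1 of \cite{Hal11}, and also \cite{Gu15} and Theorem 8 of \cite{Sai19}.
Following \cite{Hal11}, the proof in \cite{Miz17} writes the projection in block form
and estimates it in the semidefinite order.
Boutsidis, Drineas and Magdon-Ismail gave a short proof of a bound of this family
(Lemma 3.1 of \cite{Bou14}) from an explicit approximant and the Pythagorean theorem.
Our argument can be seen as a dual form of theirs, in which no approximant or inverse matrix is formed.

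Two details of \cite{Miz17} explain the differences between the statements.
The proof of their Proposition 2 takes $\max_{i \le k}\sigma_i^{1-2q}$ to be $\sigma_k^{1-2q}$,
which requires $q \ge 1$; compare Remark \ref{Remark: boundary}.
Their last step uses $323 - 81\sqrt{5} > 142$, whereas the left side is $141.87\ldots$\,.
Theorem \ref{Theo: main} shows that the constant they state is nevertheless valid.

\section{Summary and Future Research} \label{Sec: summary}

The error bound for Algorithm \ref{Alg: approx} rests on two elementary estimates,
(\ref{Eq: Gram}) for the selection of columns and (\ref{Eq: chain}) for the iteration.
They suggest two questions.
\begin{itemize}
 \item The factor $\sqrt{k}$ in the noise condition enters only through (\ref{Eq: perturbation}),
       and Proposition \ref{Prop: SPA} uses only the column norms of $\N$.
       We do not know whether a bound on $\|\N\|$ allows this factor to be dropped.
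 \item Proposition \ref{Prop: iteration} needs well-conditioned columns, not columns close to $\F$.
       The error bound may therefore hold under a milder dependence on $\kappa(\F)$
       than recovery of the basis does.
\end{itemize}

\end{document}
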